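\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\F}{\mathbb{F}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\Hk}{\mathcal{H}}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\lcm}{lcm}

\title{Solving linear systems through zero forcing\\ without storing the core matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $A$ be an $n\times n$ matrix over a field, with at most $m$ non-zero entries ($m\ge n$) and a given zero forcing set of size $k$. Wang, Xu and Zhou showed that with $O(k^2)$ stored words, each system $Ax=b$ takes $O(m+k^2)$ time. We lower these bounds to $O(\min\{k^2,k\sqrt m\})$ words and $O(m+k\sqrt m)$ time. The construction is deterministic, works over every field, and allows singular $A$. It takes $O(mk+k^2m^{(\omega-2)/(\omega-1)})$ time, where the earlier one takes $O(mk+k^\omega)$. As an application, each lights out board on a sparse graph with $n$ vertices is solved in $O(n^{3/2})$ time after $O(n^{2.272})$ deterministic preprocessing.
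\end{abstract}

\section{Introduction}

We study linear systems in which the matrix is fixed and the right-hand sides arrive one at a time. A matrix $A\in\F^{n\times n}$ with $m$ non-zero entries is given in advance, together with a zero forcing set of size $k$. After preprocessing, for each $b\in\F^n$ we must return a solution of $Ax=b$ or report that there is none. The field $\F$ is arbitrary.

For a dense matrix, the LSP decomposition \cite{IMH} gives $O(n^\omega)$ preprocessing and $O(n^2)$ time per system. Here and below, $\omega\le 5/2$ is any fixed number strictly larger than the exponent of matrix multiplication over $\F$. One may take $\omega=2.372$ \cite{ADVXXZ}, and recent preprints allow every $\omega>9/4$ \cite{OAI,DLSW}. Nested dissection does better when the graph of $A$ has small separators \cite{AY}.

Wang, Xu and Zhou \cite{WXZ} used the zero forcing set to reduce $Ax=b$ to a system in a $k\times k$ \emph{core matrix}. They store its LSP decomposition in $O(k^2)$ words and solve each system in $O(m+k^2)$ time. Their Theorem~1.1 states the preprocessing time as $O(mk)$. Its proof counts the time to form the core matrix but not the time to decompose it, so the bound established there is $O(mk+k^\omega)$. We know of no better deterministic bounds for this problem in the literature.

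The closest work on the randomized side uses Krylov spaces, following Wiedemann \cite{Wie} and Coppersmith \cite{Cop}. Eberly, Giesbrecht, Giorgi, Storjohann and Villard \cite{EGGSV06,EGGSV07} factor the inverse of a randomly preconditioned matrix into two block Krylov matrices and the inverse of a block Hankel matrix. Apply this to the core matrix, with the rank algorithm of \cite{KS}. Up to logarithmic factors, one gets size $k\sqrt m$ and solving time $m+k\sqrt m$ after Monte Carlo preprocessing in time $mk$. Certifying the rank costs more: expected time $\tO(n^{3-1/(\omega-1)})$ when $m=O(n)$ \cite{EGGSV07}, which Casacuberta and Kyng \cite{CK} improved by rectangular matrix multiplication. Eberly et al.\ remark that they know no deterministic way to meet the conditions of their factorization within their time bounds \cite[Section~4]{EGGSV07}.

\paragraph{Our contribution}
We obtain this size and solving time deterministically, over every field, and with no logarithmic factors. For sparse matrices the preprocessing is also faster than decomposing the core matrix.

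\begin{theorem}[Main]\label{thm:main}
Let $A\in\F^{n\times n}$ have at most $m$ non-zero entries, where $m\ge n$, and let a zero forcing set of $A$ of size $k$ be given. For every integer $s$ with $1\le s\le\min\{k,\sqrt m\}$, a deterministic algorithm builds a data structure of size $O(ks)$ in time
\[
O\bigl(mk+k^2m^{(\omega-2)/(\omega-1)}\bigr),
\]
with which each system $Ax=b$ is solved, or found inconsistent, deterministically in $O(mk/s)$ time. The largest $s$ gives size $O(\min\{k^2,k\sqrt m\})$ and solving time $O(m+k\sqrt m)$.
\end{theorem}

When $m<k^2$, the size and the solving time are both smaller than in \cite{WXZ} by a factor $k/\sqrt m$. When $m\ge k^2$, the solving time there is already linear. The second preprocessing term is a weighted geometric mean of $mk$ and $k^\omega$. So the preprocessing takes $O(mk)$ time whenever the algorithm of \cite{WXZ} does, namely for $m\ge k^{\omega-1}$. For smaller $m$ it is faster than $k^\omega$, although it does not reach $O(mk)$.

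The solving step adapts the factorization of \cite{EGGSV06,EGGSV07}. The new part is the construction of the projections, which uses no preconditioner. We start with all unit vectors as Krylov generators and repeatedly remove a quarter of them. In each round we keep at most half of the generators, chosen so that each of the others is annihilated, modulo those kept, by a polynomial of low degree. An expander then merges the others.

We also show that the trade-off in Theorem~\ref{thm:main} is optimal, over large finite fields, for methods that treat the core matrix as a black box (Proposition~\ref{pro:lower}).

\section{Preliminaries}

Write $[n]=\{1,\dots,n\}$, and write $A_{I,J}$ for the submatrix with rows $I$ and columns $J$, where $*$ selects all indices. The unit vectors are $e_1,e_2,\dots$. A word holds a field element or an $O(\log n)$-bit index, and operations on words take constant time. We assume that $\min\{N,|\F|\}$ distinct field elements can be listed in $O(N)$ time. As in \cite{WXZ}, the size of a data structure does not count $A$. The notation $\tO$ hides polylogarithmic factors. All algorithms below are deterministic.

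Fix $\omega_0>2$ such that $\tau\times\tau$ matrices can be multiplied in $O(\tau^{\omega_0})$ time, and a positive integer $c$, with
\[
\gamma:=\omega_0+1/c<\omega .
\]
Polynomials are in the variable $z$. For a Laurent series $\xi$ in $1/z$, we write $\deg\xi$ for its largest exponent, $\lfloor\xi\rfloor$ for its polynomial part, and $\{\xi\}=\xi-\lfloor\xi\rfloor$.

We use the following known bounds.
\begin{itemize}
\item Products, extended gcds and Pad\'e approximants in degree $N$ take $\tO(N)$ time. For $\tau\times\tau$ matrices, polynomial products in degree $N$ and power series inverses to order $N$ take $\tO(\tau^{\omega_0}N)$ time \cite{GG}.
\item For a $t\times\tau$ matrix over $\F$ with $t\ge\tau$, a largest invertible submatrix and a kernel basis take $O(t\tau^{\omega_0-1})$ time \cite{IMH}.
\item For a polynomial matrix of degree at most $N$ with $O(\tau)$ rows and columns, a maximal set of columns independent over $\F(z)$ takes $\tO(\tau^{\omega_0}N)$ time \cite{LNVZ}.
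\end{itemize}

The next three lemmas put standard tools in the form we need. The first uses table lookup \cite{ADKF} to avoid a logarithmic loss over small fields.

\begin{lemma}\label{lem:mult}
A matrix $M\in\F[z]^{\tau\times\tau}$ of degree less than $N$ can be preprocessed in $\tO(\tau^2N^2)$ time into $O(\tau^2N)$ words, so that each product $Mv$ with $\deg v<N$ takes $O(\tau^2N+\tau N^2)$ time.
\end{lemma}
\begin{proof}
If $|\F|\ge2N$, store the values of $M$ at $2N$ points, and use classical evaluation and interpolation.

Otherwise let $\kappa\ge2$ be least with $|\F|^\kappa\ge4N$. Then $|\F|^{\kappa-1}<4N$ and $|\F|^\kappa<8N^2$. There are at least $|\F|^\kappa/(2\kappa)$ monic irreducible polynomials of degree $\kappa$, and we find $\lceil2N/\kappa\rceil$ of them by exhaustive testing. Modulo each one, multiplication by $M$ is a $\tau\kappa\times\tau\kappa$ matrix over $\F$. Cut its columns into at most $2\tau$ groups of size at most $\kappa-1$. Store the part of each row in each group as one index below $4N$. This takes $O(\tau^2\kappa)$ words per modulus.

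To apply this matrix, tabulate all linear combinations of the input coordinates in each group, and then add one table entry per row and group. The time is $O(\tau N+\tau^2\kappa)$ per modulus. Reduction and Chinese remaindering take $O(N^2)$ time per coordinate.
\end{proof}

The second lemma solves block Hankel systems by approximant bases. See \cite{KN} for this approach to structured systems in general. We identify a block vector $(q_0,\dots,q_{E-1})$ with the polynomial vector $q=\sum_jq_jz^j$.

\begin{lemma}\label{lem:hankel}
Let $\Hk=(H_{i+j})_{0\le i<W,\,0\le j<E}$, where $W,E\le N$ and the blocks have at most $\tau$ rows and at most $\tau$ columns.
\begin{enumerate}
\item In $\tO(\tau^{\omega_0}N)$ time one can find at most $2\tau$ vectors $p_l$ and integers $\nu_l\ge1$ such that the vectors $z^ip_l$, $0\le i<\nu_l$, form a basis of $\ker\Hk$. This also gives the rank of $\Hk$.
\item In $\tO(\tau^{\omega_0}N+\tau^2N^2)$ time one can build a structure of size $O(\tau^2N)$ that solves each consistent system $\Hk q=w$ in $O(\tau^2N+\tau N^2)$ time.
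\end{enumerate}
\end{lemma}
\begin{proof}
Put $\sigma=W+E-1$, $G=\sum_{i<\sigma}H_iz^{\sigma-1-i}$ and $\hat w=\sum_{i<W}w_iz^{\sigma-1-i}$. Give a pair of vectors $(q,v)$ the weight $\max\{\deg q,1+\deg v\}$. Comparing the coefficients of $z^{E-1},\dots,z^{\sigma-1}$ shows that the solutions of $\Hk q=w$ correspond bijectively to the polynomial pairs of weight less than $E$ with
\begin{equation}\label{eq:approx}
Gq-v\equiv\hat w\pmod{z^\sigma}.
\end{equation}

The pairs satisfying \eqref{eq:approx} with $\hat w=0$ form a free $\F[z]$-module of full rank. The algorithm of \cite{GJV} computes, in $\tO(\tau^{\omega_0}N)$ time, a basis matrix $M$ of degree $O(N)$ that is reduced for this weight. This means the following. If $\mu_l\ge0$ is the weight of column $l$, then $\hat M=\diag(I,zI)\,M\diag(z^{-\mu_l})$ is a polynomial in $1/z$ with invertible constant term. Consequently, for every vector $\xi$ of Laurent series in $1/z$,
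\begin{equation}\label{eq:weight}
\text{the weight of $M\xi$ is }\max_l(\mu_l+\deg\xi_l).
\end{equation}
For the first statement, take the $q$-parts of the columns with $\mu_l<E$, and let $\nu_l=E-\mu_l$.

For the second, let $\xi=M^{-1}(0,-\hat w)$. The solutions of \eqref{eq:approx} are the vectors $M(\xi+p)$ with $p$ polynomial. By \eqref{eq:weight}, the solution $(0,-\hat w)-M\lfloor\xi\rfloor$ has least weight. Its weight is therefore less than $E$ if the system is consistent. The entries of $M^{-1}$ have degree at most $1$, and only their terms of degree above $-\sigma$ affect $\lfloor\xi\rfloor$. We get these terms by inverting $\hat M$ to order $O(N)$. Each system then needs two products with fixed matrices of degree $O(N)$, and Lemma~\ref{lem:mult} applies.
\end{proof}

The third lemma provides the parity-check matrix of an expander code \cite{SS}.

\begin{lemma}\label{lem:expander}
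There are constants $\delta\in(0,1)$, $\Delta$ and $t_0$ as follows. For every $t\ge t_0$ one can construct, in $\tO(t)$ time, a $0/1$ matrix $\Gamma_t$ with $t$ rows and at most $t/2$ columns. Each row and column has at most $\Delta$ ones, and every set of at most $\delta t$ rows is linearly independent over every field.
\end{lemma}
\begin{proof}
For each large power of two $t'$, Capalbo, Reingold, Vadhan and Wigderson \cite{CRVW} give a bipartite multigraph with $t'$ left vertices of constant degree $\Delta_0$ and $t'/8$ right vertices. Every left set $X$ with $|X|\le\delta t'$ has at least $\frac34\Delta_0|X|$ neighbors, and each edge is computable in polylogarithmic time. If such an $X$ is non-empty, some right vertex receives exactly one edge from it.

Choose $t\le t'<2t$ and keep $t$ left vertices. Split the right vertices into vertices of degree at most $\Delta=4\Delta_0$. This adds at most $t/4$ vertices and preserves the last property. Let $\Gamma_t$ be the $0/1$ adjacency matrix. Every non-empty set of at most $\delta t$ rows has a column containing exactly one $1$, so it is not the support of a linear dependency.
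\end{proof}

\section{Solving $Ax=b$ without storing the core matrix}

We first define \emph{covers} and show that they suffice for solving systems. We then construct covers in two steps and assemble the algorithm. Throughout, $A$, $m$, $k$ and $s$ are as in Theorem~\ref{thm:main}, and $Z$ is the given zero forcing set.

\subsection{Core matrix and covers}

The graph of $A$ has vertex set $[n]$ and an arc $(u,v)$ whenever $u\ne v$ and $A_{u,v}\ne0$. Color $Z$ blue and the other vertices white. A blue vertex with a unique white out-neighbor may \emph{force} that neighbor to become blue. That $Z$ is a \emph{zero forcing set} means that some sequence of forces colors every vertex. We find such a sequence in $O(m)$ time by maintaining the number of white out-neighbors of each vertex.

Each vertex forces at most once, so the set $T$ of vertices that never force has size $k$. List the forcing vertices $\bar T$ and the forced vertices $\bar Z$ in the order of the forces. Then $L=A_{\bar T,\bar Z}$ is lower triangular with non-zero diagonal. The core matrix of \cite{WXZ} is the Schur complement
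\[
B=A_{T,Z}-A_{T,\bar Z}L^{-1}A_{\bar T,Z}.
\]
Block elimination gives their reduction: $Ax=b$ holds if and only if
\begin{equation}\label{eq:core}
Bx_Z=b_T-A_{T,\bar Z}L^{-1}b_{\bar T}
\quad\text{and}\quad
x_{\bar Z}=L^{-1}(b_{\bar T}-A_{\bar T,Z}x_Z).
\end{equation}

Call a matrix with at most $k$ rows and at most $k$ columns \emph{fast} if it and its transpose can be applied to a vector in $O(m)$ time. By triangular substitution, $B$ and all its submatrices are fast.

From now on, $C$ is a fast invertible matrix of order $r\le k$. For $R\in\F^{r\times t}$ and a polynomial matrix $P=\sum_iP_iz^i$ with $t$ rows, define
\[
R\circ P=\sum_iC^iRP_i,\qquad K_D(R)=\{R\circ q: q\in\F[z]^t,\ \deg q<D\}.
\]
Thus $K_D(R)$ is a block Krylov space, and $(R\circ P)\circ Q=R\circ(PQ)$. If $R$ is fast and $\deg q<D$, Horner's rule computes $R\circ q$ in $O(Dm)$ time.

A \emph{cover} of $C$ of \emph{depth} $D$ is a pair $(f,R)$, where $f$ is a non-zero polynomial of degree at most $D$ and
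\[
\im f(C)\subseteq K_D(R).
\]
Its \emph{width} is the number of columns of $R$. It is \emph{sparse} if $R$ is given as a product of matrices whose dimensions and numbers of non-zero entries sum to $O(k)$. The polynomial $f$ takes the place of a preconditioner. For example, if $C=I$ then $K_D(R)$ is just the column space of $R$, but $f=z-1$ gives a cover of width $0$.

\begin{theorem}\label{thm:query}
Suppose sparse covers of $C$ and $C^\top$ of width $O(s)$ and depth $O(k/s)$ are given. In $O(mk)+\tO(k^2+ks^{\omega_0-1})$ time one can build a structure of size $O(ks)$ that computes $C^{-1}b$, for each $b$, with $O(k/s)$ products by $C$ and $O(ks+k^2/s)$ other operations.
\end{theorem}
\begin{proof}
Let the covers be $(f,R)$ and $(f',U)$, both of depth $D=O(k/s)$. As $C$ is invertible, removing factors $z$ from $f$ and $f'$ does not change the images. So we may assume $f(0)=f'(0)=1$, and we write $ff'=1+zh$. Compute the blocks of
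\[
\Hk=(U^\top C^{i+j+1}R)_{0\le i,j<D}
\]
with $O(sD)=O(k)$ matrix--vector products. Store the covers, $h$, and the structure of Lemma~\ref{lem:hankel} for $\Hk$.

Given $b$, put $w_i=U^\top C^if(C)b$ for $0\le i<D$. The system $\Hk q=w$ says that the vector $y=C(R\circ q)-f(C)b$ satisfies $U^\top C^iy=0$ for all $i<D$. It is consistent, because $f(C)C^{-1}b\in K_D(R)$ gives a $q$ with $y=0$. Take any solution $q$. The cover of $C^\top$ shows that $y$ is orthogonal to $\im f'(C^\top)$, so $f'(C)y=0$. This reads $Cf'(C)(R\circ q)=b+Ch(C)b$, and hence
\[
C^{-1}b=f'(C)(R\circ q)-h(C)b .
\]
We used $O(D)$ products by $C$, $O(kD)$ operations on $R$, $U$ and vectors, and $O(s^2D+sD^2)$ operations on $\Hk$.
\end{proof}

\subsection{Finding relations}

A \emph{relation} of $R$ is a polynomial vector $q$ with $R\circ q=0$. The block Wiedemann method \cite{Cop} finds relations by testing them against random vectors. We instead create a test vector whenever a candidate fails. The next lemma, a truncated variant of Wiedemann's deterministic algorithm \cite{Wie}, supplies these vectors.

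\begin{lemma}\label{lem:probe}
Given $y\in\F^r$ and $d\ge1$, in $\tO(dm)$ time one can find one of the following:
\begin{enumerate}
\item a polynomial $g$ with $g(0)\ne0$, $\deg g<d$ and $g(C)y=0$;
\item a vector $u$ with $u^\top C^iy=0$ for $0\le i<d-1$ and $u^\top C^{d-1}y\ne0$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\sigma(u)=\sum_{i\ge0}(u^\top C^iy)z^{-i-1}$. For a polynomial $p$ we have $\sigma(p(C^\top)u)=\{p\,\sigma(u)\}$. The second outcome asks for $\deg\sigma(u)=-d$. It is enough to reach $-4d\le\deg\sigma(u)\le-d$, since we can then multiply $u$ by a power of $C^\top$.

Compute $C^iy$ for $i<5d$. This gives the first $5d$ terms of every $\sigma_l=\sigma(e_l)$. For each $l\in[r]$, Pad\'e approximation gives a non-zero $p_l$ with $\deg p_l<d$ and $\deg\{p_l\sigma_l\}\le-d$. If $\deg\{p_l\sigma_l\}\ge-4d$ for some $l$, take $u=p_l(C^\top)e_l$. Otherwise we have fractions $a_l/g_l$ in lowest terms with
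\[
\sigma_l=a_l/g_l+\varepsilon_l,\qquad \deg g_l<d,\qquad \deg\varepsilon_l<-4d .
\]
Compute $g=\lcm(g_1,\dots,g_j)$ for $j=1,2,\dots$, stopping when $\deg g\ge d$ or $j=r$.

Suppose $\deg g<d$ at the end. Then $\deg\{g\sigma_l\}<-3d$ for all $l$. The coefficient of $z^{-1}$ in $g\sigma_l$ is $e_l^\top g(C)y$, so $g(C)y=0$. Since $C$ is invertible, we may remove all factors $z$ from $g$.

Otherwise $d\le\deg g<2d$. No irreducible factor of $g$ divides all the polynomials $a_lg/g_l$ with $l\le j$. A chain of $j$ extended gcds, followed by back substitution modulo $g$, gives polynomials $q_l$ of degree less than $2d$ with $\sum_{l\le j}q_la_lg/g_l\equiv1\pmod g$. Compute $u=\sum_{l\le j}q_l(C^\top)e_l$ by one run of Horner's rule. Then $\sigma(u)-1/g=\sum_lq_l\varepsilon_l$ has degree less than $-2d$, so $\deg\sigma(u)=-\deg g$.

The work consists of $O(d)$ products by $C$ or $C^\top$ and $O(r)$ polynomial operations in degree $O(d)$.
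\end{proof}

\begin{theorem}\label{thm:relations}
Fix $\eta\in(0,1/2]$. Given a fast matrix $R\in\F^{r\times t}$, one can compute a polynomial matrix $X$ of degree $O(k/t)$ with at least $(1-\eta)t$ columns, such that $R\circ X=0$ and $X(0)$ has full column rank. The time is $\tO(mk+kt^{\gamma-1})$. If $C$ and $R$ are given entry by entry, $\tO(k^{\omega_0})$ time also suffices.
\end{theorem}
\begin{proof}
Put $d=\lfloor k/t\rfloor+1$ and $\beta=\max\{\lceil t^{1/c}\rceil,\lceil2/\eta\rceil\}$. Define $W_0=2d$, and for $1\le\ell\le c$ define
\[
E_\ell=\lceil2W_{\ell-1}/\eta\rceil,\qquad W_\ell=W_{\ell-1}+E_\ell .
\]
Then $W_c=O(d)$ and $t\le\beta^c=O(t)$. We keep a global list of vectors, called \emph{probes}, which starts empty. The procedure \textsc{Search} of Figure~\ref{alg:search} has the following specification.

\emph{Input.} The matrix $P$ has $t$ rows, $\tau\le\beta^\ell$ columns and degree at most $W_c-W_\ell$. With $Y=R\circ P$, every probe $u$ already in the list satisfies $u^\top C^iY=0$ for $0\le i<W_\ell$.

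\emph{Output.} The call either fails, having added at least $\tau$ probes, or returns a matrix $X$ of degree at most $W_\ell$ with at least $(1-\eta)\tau$ columns, such that $Y\circ X=0$ and $X(0)$ has full column rank.

\begin{figure}[ht]
\centering
\fbox{\begin{minipage}{0.88\textwidth}
\begin{tabbing}
\quad\=\quad\=\quad\=\kill
\textsc{Search}$(\ell,P)$\\
\>if $\ell=0$\\
\>\>apply Lemma~\ref{lem:probe} to $y=R\circ P$ and $d$\\
\>\>if it gives $g$, return $g$; if it gives $u$, add the probe $u$ and fail\\
\>$X\gets$ the matrix with $\tau$ rows and no columns\\
\>while fewer than $\tau$ probes have been added since this call began\\
\>\>choose $j$ and $Q$ satisfying (a) and (b)\\
\>\>if \textsc{Search}$(\ell-1,z^jPQ)$ returns $X'$, set $X\gets[X\ \ QX']$\\
\>\>if $X$ has at least $(1-\eta)\tau$ columns, return $X$\\
\>fail
\end{tabbing}
\end{minipage}}
\caption{Finding relations. Here $\tau$ is the number of columns of $P$.}
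\label{alg:search}
\end{figure}

\emph{The choice in the loop.} Let the columns of $U$ be the probes added since the call began. There are fewer than $\tau$ of them. Let $\tau'=\lceil\tau/\beta\rceil$. We need $j\ge0$ and $Q\in\F[z]^{\tau\times\tau'}$ with $j+\deg Q<E_\ell$ such that
\begin{itemize}
\item[(a)] $U^\top C^i(Y\circ z^jQ)=0$ for $0\le i<W_{\ell-1}$, and
\item[(b)] $[X(0)\ \ Q(0)]$ has full column rank.
\end{itemize}
Let $\Hk_j$ have the blocks $U^\top C^{i+l}Y$ for $0\le i<W_{\ell-1}$ and $j\le l<E_\ell$, and let $\rho_j$ be its rank. Since $\rho_0\le\tau W_{\ell-1}$ and $\rho_{E_\ell}=0$, the average of $\rho_j-\rho_{j+1}$ is at most $\eta\tau/2$. Bisection, always keeping a half with no larger average, finds $j$ with $\rho_j-\rho_{j+1}\le\eta\tau/2$.

The matrix $\Hk_{j+1}$ is $\Hk_j$ without its first block column. Hence the constant terms of the vectors in $\ker\Hk_j$ form a space of dimension $\tau-(\rho_j-\rho_{j+1})\ge(1-\eta/2)\tau$. This space is spanned by the constant terms of the vectors $p_l$ from Lemma~\ref{lem:hankel}. Its dimension exceeds the number of columns of $X$ by more than $\eta\tau/2\ge\tau/\beta$. So we can select $\tau'$ of the $p_l$ as the columns of $Q$.

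\emph{Correctness.} For $\ell=0$ the specification follows from Lemma~\ref{lem:probe}. Let $\ell\ge1$. The input of the recursive call has the required size and degree. It meets the condition on new probes by (a), and on older probes because $W_{\ell-1}+E_\ell=W_\ell$. If it returns $X'$, then $C^j(Y\circ QX')=0$, so $Y\circ QX'=0$. Also $\deg QX'\le W_\ell$, and (b) keeps $X(0)$ of full column rank. Each iteration adds at least $\tau'$ probes or at least $\tau'/2$ columns. So the loop ends within $3\beta$ iterations, and the specification holds.

Now call \textsc{Search}$(c,I_t)$. Let $u_1,\dots,u_p$ be the probes in order of creation, obtained from vectors $y_1,\dots,y_p$. Consider the block matrix whose $(a,a')$ block is $(u_a^\top C^{i+l}y_{a'})_{0\le i,l<d}$. The blocks with $a<a'$ vanish by the input condition at level $0$. The diagonal blocks are anti-triangular with non-zero anti-diagonal. So the matrix has rank $pd$. It factors through $\F^r$, which gives $pd\le k<td$. Thus $p<t$, the top call cannot fail, and it returns the required $X$.

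\emph{Running time.} For each probe $u$ we store $u^\top C^iR$ for $i<W_c$, at cost $O(dm)$. A call at level $0$ therefore takes $\tO(dm)$ time. There are at most $(3\beta)^c=O(t)$ such calls, for a total of $\tO(mk)$.

At levels $\ell\ge1$ we never compute $Y$. For $i<W_\ell$, the blocks $U^\top C^iY=\sum_l(U^\top C^{i+l}R)P_l$ involve only stored values. They are coefficients of one product of polynomial matrices of degree $O(d)$, with dimensions at most $\tau\times t$ and $t\times\tau$. This product, Lemma~\ref{lem:hankel}, and the products $PQ$ and $QX'$ cost $\tO(t\tau^{\omega_0-1}d)=\tO(k\beta^{\ell(\omega_0-1)})$ per iteration. Level $\ell$ has at most $(3\beta)^{c-\ell+1}$ iterations in all. The sum over the levels is $\tO(k\beta^{c(\omega_0-1)+1})=\tO(kt^{\gamma-1})$.

\emph{Explicit matrices.} Let $E=\lceil k/(\eta t)\rceil$. The matrix $[R\ \ CR\ \cdots\ C^ER]$ has $O(k)$ columns. Compute it by repeated squaring, as in \cite{KG}, and compute its kernel. The increments $\dim K_{j+1}(R)-\dim K_j(R)$ are non-increasing and sum to at most $k$. As $C$ is invertible, $K_{E+1}(R)/CK_E(R)$ therefore has dimension at most $\eta t$. The constant terms of the kernel vectors are exactly the $v\in\F^t$ for which $Rv$ vanishes in this quotient. They form a space of dimension at least $(1-\eta)t$, and we select $X$ accordingly.
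\end{proof}

\subsection{Shrinking a cover}

A relation may involve all the columns $r_1,\dots,r_t$ of $R$. We next find relations that each involve only one column outside a common set $S$.

\begin{lemma}\label{lem:diagonal}
Given a fast matrix $R\in\F^{r\times t}$, one can compute a set $S\subseteq[t]$ with $|S|\le t/2$, and non-zero polynomials $g_i$ of degree $O(k/t)$ for $i\notin S$, such that
\[
g_i(C)r_i\in K_{O(k/t)}(R_{*,S}).
\]
This takes one call to Theorem~\ref{thm:relations} and $\tO(kt^{\gamma-1})$ further time.
\end{lemma}
\begin{proof}
Let $\beta=\lceil t^{1/c}\rceil$. We prove the following claim by induction on $\ell$. Its implied constants depend on $\ell$ and $\theta$.

\begin{quote}
For every $\theta\in(0,1)$ there is $\eta=\eta(\ell,\theta)\in(0,1/2]$ as follows. Let $1\le\tau\le\beta^\ell$ and $D\ge1$. Let $P\in\F[z]^{\tau\times\rho}$ have degree at most $D$ and rank $\rho\ge(1-\eta)\tau$. Then in $\tO(\beta^{\ell\omega_0+1}D)$ time one can find $S\subseteq[\tau]$ with $|S|\le\theta\tau$, and non-zero polynomials $g_i$ for $i\notin S$. For each $i\notin S$ there exists $w_i$ of degree $O(D)$ such that $Pw_i$ is supported on $S\cup\{i\}$ and has $i$th entry $g_i$.
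\end{quote}

The lemma follows by taking $\ell=c$ and $\theta=1/2$, with $P$ the matrix from Theorem~\ref{thm:relations}, because $R\circ(Pw_i)=0$.

For $\ell=0$ take $\eta=1/2$. Then $P$ is one non-zero polynomial, and $S=\emptyset$ works. For $\ell\ge1$ put $\eta'=\eta(\ell-1,\theta/2)$, $\eta=\theta\eta'/4$ and $E=\lceil D/\eta\rceil$. For $X\subseteq[\tau]$ define
\[
\mathcal N(X)=\{w:\deg w<E,\ Pw\text{ is supported on }X\},\qquad
\Phi(X)=|X|(D+E)-\dim\mathcal N(X).
\]
Consider the vectors of degree less than $D+E$ that are supported on $X$. Since $P$ is injective, $\Phi(X)$ is the dimension of their image modulo $P\mathcal N([\tau])$. Hence $\Phi(\emptyset)=0$ and
\begin{equation}\label{eq:potential}
\Phi(X)\le\Phi([\tau])=\tau(D+E)-\rho E\le2\eta\tau E .
\end{equation}

Partition $[\tau]$ into at most $\beta$ non-empty blocks of size at most $\beta^{\ell-1}$. Start with $S_0=\emptyset$, and process the blocks $J$ in turn. The space $\mathcal N(S_0\cup J)$ is the kernel of a block Toeplitz matrix, which becomes block Hankel when its block rows are reversed. Apply Lemma~\ref{lem:hankel} to it. Among the resulting $p_l$, choose a maximal family for which the vectors $P_{J,*}p_l$ are independent over $\F(z)$. Let this family form the columns of $Q$, and let $\rho'$ be its size.

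If $\rho'\ge(1-\eta')|J|$, apply the induction hypothesis to $P_{J,*}Q$. It gives $S_J\subseteq J$ with $|S_J|\le\theta|J|/2$, together with $g_i$ and $w_i'$ for $i\in J\setminus S_J$. For $w_i=Qw_i'$, the vector $Pw_i$ is supported on $S_0\cup S_J\cup\{i\}$ and has $i$th entry $g_i$.

Otherwise add $J$ to $S_0$. To bound the effect on $\Phi$, consider the map $w\mapsto P_{J,*}w$ on $\mathcal N(S_0\cup J)$, with $S_0$ taken before the addition. Its kernel is $\mathcal N(S_0)$. Its image spans a space of dimension $\rho'$ over $\F(z)$, so some $\rho'$ coordinates determine each vector of the image. The image thus has dimension at most $\rho'(D+E)$ over $\F$. So $\Phi(S_0)$ grows by at least $(|J|-\rho')(D+E)\ge\eta'|J|E$.

By \eqref{eq:potential}, the final $S_0$ has size at most $2\eta\tau/\eta'=\theta\tau/2$. Let $S$ be its union with all the $S_J$. Each block costs $\tO(\beta^{\ell\omega_0}D)$ time and at most one recursive call, which gives the claimed time.
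\end{proof}

The polynomials $g_i$ may all differ, so their least common multiple can have large degree. We put only their frequent factors into the polynomial of the cover. The expander takes care of the rare factors.

\begin{lemma}\label{lem:merge}
Let $R=[R'\ \ R'']$, where $R''$ has columns $r_1,\dots,r_t$ and $t\ge t_0$. Suppose non-zero polynomials $g_i$ of degree at most $D$ are given, with $D\ge1$ and $g_i(C)r_i\in K_D(R')$. In $\tO(tD)$ time one can compute a non-zero polynomial $h$ of degree $O(D)$ such that every column of $h(C)R$ lies in $K_{O(D)}([R'\ \ R''\Gamma_t])$.
\end{lemma}
\begin{proof}
Let $\nu=\lfloor\delta t\rfloor$. Define the monic polynomial $h$ by giving each irreducible polynomial the $(\nu+1)$st largest of its multiplicities in $g_1,\dots,g_t$. Then $(\nu+1)\deg h\le tD$, so $\deg h\le D/\delta$. To compute $h$, run a sorting network of depth $O(\log^2t)$ \cite{Bat} on the $g_i$, with each comparator returning the lcm and the gcd. This sorts all multiplicities at once. Each layer preserves the total degree, so the time is $\tO(tD)$.

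Put $g_i'=g_i/\gcd(g_i,h)$. Each irreducible $\phi$ divides at most $\nu$ of the $g_i'$. Over the field $\F[z]/(\phi)$, a left null vector of $[\Gamma_t\ \ \diag(g_i')]$ is supported on those indices, so it is zero by Lemma~\ref{lem:expander}. Thus no $\phi$ divides all $t\times t$ minors of this matrix, and its columns generate $\F[z]^t$. For each $a\in[t]$ we can therefore write
\[
e_a=\Gamma_tp+\diag(g_i')\,w .
\]
Reduce each entry $p_j$ modulo the product of the at most $\Delta$ polynomials $g_i'$ with $(\Gamma_t)_{i,j}=1$. The change can be absorbed in $w$. Now $\deg p\le\Delta D$, and the equation gives $\deg w\le\Delta D$.

Since $g_i$ divides $hg_i'$, multiplying by $h$ gives $he_a=\Gamma_t(hp)+\diag(g_i)\,w'$ with $\deg w'=O(D)$. Hence
\[
h(C)r_a=(R''\Gamma_t)\circ(hp)+\sum_iw_i'(C)g_i(C)r_i\in K_{O(D)}([R'\ \ R''\Gamma_t]).
\]
The columns of $h(C)R'$ lie in $K_{\deg h+1}(R')$.
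\end{proof}

\subsection{The algorithm}

We process vectors in groups of size at most $t_*$, and measure time against $\Lambda$, where
\[
t_*=\min\{k,\lceil m^{1/(\gamma-1)}\rceil\},\qquad \Lambda=k^2m^{(\gamma-2)/(\gamma-1)} .
\]
In the \emph{dense case} $m\ge k^{\gamma-1}$, we have $t_*=k$ and $k^\gamma\le\Lambda$. Here we first write down $B$ in $O(mk)$ time, so that its submatrices are available entry by entry, and we discard it after preprocessing. In the \emph{sparse case} $m<k^{\gamma-1}$, we have
\begin{equation}\label{eq:sparse}
t_*^{\gamma-1}=O(m),\qquad mk\le(k/t_*)\,mk\le\Lambda,\qquad t_*\ge m^{2/3}\ge sk^{1/6}.
\end{equation}

The first step reduces to an invertible matrix by block elimination.

\begin{lemma}\label{lem:pivots}
A largest invertible submatrix $B_{I,J}$ of $B$ can be found in $O(mk)+\tO(\Lambda)$ time.
\end{lemma}
\begin{proof}
In the dense case use \cite{IMH}. In the sparse case, we first show that $C^{-1}R$ can be computed in $\tO(mk)$ time when $R$ is fast and has $t\le t_*$ columns. Apply Theorem~\ref{thm:relations} with $\eta=1/2$, and write $X=X(0)+zX'$. Then $C^{-1}RX(0)=-R\circ X'$, which takes $O(mk)$ time to evaluate. Complete $X(0)$ to an invertible matrix $[X(0)\ \ Y]$, where $Y$ consists of at most $t/2$ unit vectors. Compute $C^{-1}RY$ recursively. Multiplying by $[X(0)\ \ Y]^{-1}$ recovers $C^{-1}R$ in $O(kt^{\omega_0-1})$ time. There are $O(\log k)$ levels, each of cost $\tO(mk)$ by \eqref{eq:sparse}.

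Now scan the columns of $B$ in $\lceil k/t_*\rceil$ groups of size at most $t_*$. Maintain an invertible $C=B_{I,J}$, initially empty, such that the columns in $J$ span all scanned columns. For the next group $J'$, compute the Schur complement $B_{\bar I,J'}-B_{\bar I,J}C^{-1}B_{I,J'}$, where $\bar I$ is the set of remaining rows. Add the rows and columns of a largest invertible submatrix of it to $I$ and $J$. This preserves the invariant. Each group takes $\tO(mk)$ time, and the total is $\tO(\Lambda)$.
\end{proof}

The second step is the procedure \textsc{FindCover} of Figure~\ref{alg:cover}.

\begin{figure}[ht]
\centering
\fbox{\begin{minipage}{0.88\textwidth}
\begin{tabbing}
\quad\=\quad\=\kill
\textsc{FindCover}$(C,s)$\\
\>$f\gets1$, \ $R\gets I_r$\\
\>while the number $t$ of columns of $R$ exceeds $\max\{s,2t_0\}$\\
\>\>split the columns into $\lceil t/t_*\rceil$ groups of nearly equal size\\
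\>\>apply Lemma~\ref{lem:diagonal} to each group\\
\>\>$R'\gets$ the columns in the sets $S$, \ $R''\gets$ the other $t''$ columns\\
\>\>$h\gets$ the polynomial of Lemma~\ref{lem:merge} for $[R'\ \ R'']$\\
\>\>$f\gets hf$, \ $R\gets[R'\ \ R''\Gamma_{t''}]$\\
\>return $(f,R)$
\end{tabbing}
\end{minipage}}
\caption{Finding a sparse cover. The matrix $R$ is kept as a product.}
\label{alg:cover}
\end{figure}

\begin{theorem}\label{thm:cover}
Let $C$ be an invertible submatrix of $B$ or of $B^\top$. Then \textsc{FindCover} returns a sparse cover of $C$ of width $O(s)$ and depth $O(k/s)$, in $O(mk)+\tO(\Lambda)$ time.
\end{theorem}
\begin{proof}
The pair $(1,I_r)$ is a cover of depth $1$. Consider a round that starts with width $t$. Then $t''\ge t/2\ge t_0$, and the new width is at most $t-t''/2\le3t/4$. The round multiplies $R$ on the right by a matrix with $O(t)$ non-zero entries. So there are $O(\log k)$ rounds, and the factors of $R$ have total size $O(k)$. In particular, every group is fast.

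The groups have size $\Theta(\min\{t,t_*\})$, so Lemma~\ref{lem:merge} applies with $D=O(k/\min\{t,t_*\})$. Let $R_{\mathrm{new}}$ be the new matrix. If $\im f(C)\subseteq K_{D_0}(R)$, then
\[
\im(hf)(C)\subseteq K_{D_0}(h(C)R)\subseteq K_{D_0+O(D)}(R_{\mathrm{new}}).
\]
Also $\deg h=O(D)$. So we still have a cover, and its depth has grown by $O(D)$. The rounds with $t\le t_*$ contribute a geometric sum, which is $O(k/s)$ because $t>s$. Rounds with $t>t_*$ occur only in the sparse case. They contribute $O((k/t_*)\log k)$, which is $O(k/s)$ by \eqref{eq:sparse}.

There are $O(k/t_*+\log k)$ calls to Lemma~\ref{lem:diagonal}. In the sparse case each takes $\tO(mk)$ time. In the dense case we write down $R$ in $O(k^2)$ time and use the second bound of Theorem~\ref{thm:relations}, so each takes $\tO(k^\gamma)$ time. The remaining work is $\tO(k^2)$. In both cases the total is $\tO(\Lambda)$, apart from writing down $B$.
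\end{proof}

The data structure consists of the sets $I,J$ from Lemma~\ref{lem:pivots} and the structure of Theorem~\ref{thm:query} for $C=B_{I,J}$. The two covers come from Theorem~\ref{thm:cover}. If $B=0$, then $I$ and $J$ are empty and nothing else is stored. Figure~\ref{alg:solve} shows how a system is solved.

\begin{figure}[ht]
\centering
\fbox{\begin{minipage}{0.88\textwidth}
\begin{tabbing}
\quad\=\kill
\textsc{Solve}$(b)$\\
\>recompute the sequence of forces, $T$ and $L$\\
\>$b'\gets b_T-A_{T,\bar Z}L^{-1}b_{\bar T}$\\
\>$x_J\gets C^{-1}b'_I$ by Theorem~\ref{thm:query}, \ $x_{Z\setminus J}\gets0$\\
\>$x_{\bar Z}\gets L^{-1}(b_{\bar T}-A_{\bar T,Z}x_Z)$\\
\>if $Ax=b$, return $x$; otherwise report that the system is inconsistent
\end{tabbing}
\end{minipage}}
\caption{Solving one system with the data structure.}
\label{alg:solve}
\end{figure}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
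Suppose $Ax=b$ is consistent. By \eqref{eq:core}, $b'$ lies in the column space of $B$, which is spanned by the columns in $J$. So $b'=B_{*,J}y$ for some $y$, and the rows in $I$ give $y=C^{-1}b'_I$. The vector built by \textsc{Solve} therefore satisfies \eqref{eq:core}. If the system is inconsistent, the last test fails.

By Theorem~\ref{thm:query}, the size is $O(ks)$ and the solving time is $O(m+mk/s+ks+k^2/s)$. This is $O(mk/s)$, since $s\le k\le m$ and $s^2\le m$.

For the preprocessing, $s\le t_*$ gives $ks^{\omega_0-1}\le kt_*^{\gamma-1}=O(\Lambda)$. So Lemma~\ref{lem:pivots} and Theorems~\ref{thm:cover} and~\ref{thm:query} take $O(mk)+\tO(\Lambda)$ time together. Finally, $(\gamma-2)/(\gamma-1)<(\omega-2)/(\omega-1)$, and the larger power of $m$ absorbs the logarithmic factors.
\end{proof}

\subsection{A lower bound}

Our structure has size $O(ks)$ and uses $O(k/s)$ products with the core matrix per system. Its correctness uses nothing about $B$ except these products. The next proposition shows that the product of the two quantities cannot be lowered by such a method. It is a linear analogue of Yao's bound for inverting permutations with advice \cite{Yao}. It does not restrict algorithms that use the entries of $A$ in other ways.

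\begin{proposition}\label{pro:lower}
Let $\F$ be finite. Suppose a deterministic algorithm has access to a matrix only through at most $p$ products of it or its transpose with vectors. Suppose that for each invertible $B\in\F^{k\times k}$, some string in $\F^S$ lets the algorithm solve $By=b$ for every $b$. Then $(S+k)(p+1)\ge k^2/32$.
\end{proposition}
\begin{proof}
We may assume $p+1\le k/4$. Put $h=\lfloor k/(4(p+1))\rfloor$, so $h\ge k/(8(p+1))$. Fix a string, and draw $B$ uniformly from $\F^{k\times k}$. Run the algorithm $h$ times, and after each run multiply its answer by $B$. There are at most $k/4$ products in all. Let $\mathcal Y$ be the span of the results $Bv$ seen so far. At the start of each run, choose $b\notin\mathcal Y$ by a fixed rule.

If the run succeeds, then $b$ enters $\mathcal Y$. So at some moment a product $Bv$ lands in $\mathcal Y+\F b$, where $v$ is independent of the vectors previously multiplied by $B$. The space $\mathcal Y+\F b$ has dimension at most $k/4$. Given the past, $Bv$ is uniform on an affine space of dimension at least $3k/4$, since each product with $B^\top$ imposes one linear condition on it. Each run therefore succeeds with conditional probability at most $(p+1)|\F|^{-k/2}\le|\F|^{-k/4}$.

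So one string works for at most a fraction $|\F|^{-hk/4}$ of all matrices. More than a quarter of all matrices are invertible, and hence $S\ge hk/4-2$. The claim follows, as $k\ge4$.
\end{proof}

When $|\F|\ge n$, a word fits in $O(1)$ field elements, and this bound matches our structure up to a constant factor.

\section{Lights out game on sparse graphs}

In the lights out game on a graph, pressing a vertex toggles its own light and the lights of its neighbors. Switching off a board $b$ means solving $Ax=b$ over $\F_2$, where $A$ is the adjacency matrix plus the identity. The field is small and $A$ may be singular, and Theorem~\ref{thm:main} allows both.

Consider a graph with $n$ vertices and $O(n)$ edges. The whole vertex set is a zero forcing set. So after $O(n^{3-1/(\omega-1)})$ deterministic preprocessing, each board is solved in $O(n^{3/2})$ time with $O(n^{3/2})$ words. The preprocessing time is $O(n^{2.272})$ for $\omega=2.372$, and $O(n^{2.2+\epsilon})$ for every $\epsilon>0$ with the bound of \cite{OAI,DLSW}.

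Layered boards have smaller zero forcing sets. Take $h\le k$ layers, each a graph of bounded degree on $k$ vertices, and join consecutive layers by perfect matchings. The layers need not be equal. The first layer is a zero forcing set, and $m=O(kh)$. Each board then takes $O(k^{3/2}h^{1/2})$ time, where the general bound of \cite{WXZ} is $O(k^2)$.

For example, take an $N\times N\times N$ grid and delete any edges inside the layers. After $O(N^5)$ preprocessing, the time per board falls from $O(N^4)$ to $O(N^{7/2})$. On the two-dimensional square grid treated in \cite{WXZ}, we have $m=\Theta(k^2)$, and the time per board was already linear.

\begin{thebibliography}{99}

\bibitem{ADVXXZ}
J.~Alman, R.~Duan, V.~Vassilevska Williams, Y.~Xu, Z.~Xu, and R.~Zhou.
More asymmetry yields faster matrix multiplication. In \emph{SODA}, 2025.

\bibitem{AY}
N.~Alon and R.~Yuster.
Matrix sparsification and nested dissection over arbitrary fields. \emph{Journal of the ACM}, 60(4), 2013.

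\bibitem{ADKF}
V.~L. Arlazarov, E.~A. Dinic, M.~A. Kronrod, and I.~A. Faradzev.
On economical construction of the transitive closure of an oriented graph. \emph{Doklady Akademii Nauk SSSR}, 194:487--488, 1970.

\bibitem{Bat}
K.~E. Batcher.
Sorting networks and their applications. In \emph{AFIPS Spring Joint Computer Conference}, 1968.

\bibitem{CRVW}
M.~Capalbo, O.~Reingold, S.~Vadhan, and A.~Wigderson.
Randomness conductors and constant-degree lossless expanders. In \emph{STOC}, 2002.

\bibitem{CK}
S.~Casacuberta and R.~Kyng.
Faster sparse matrix inversion and rank computation in finite fields. In \emph{ITCS}, 2022. arXiv:2106.09830.

\bibitem{Cop}
D.~Coppersmith.
Solving homogeneous linear equations over GF(2) via block Wiedemann algorithm. \emph{Mathematics of Computation}, 62:333--350, 1994.

\bibitem{DLSW}
M.~L. Do\u{g}an, V.~Lysikov, K.~Sakabe, and M.~Walter.
Tensor value and the 9/4 bound for matrix multiplication. arXiv:2611.09716, 2026.

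\bibitem{EGGSV06}
W.~Eberly, M.~Giesbrecht, P.~Giorgi, A.~Storjohann, and G.~Villard.
Solving sparse integer linear systems. arXiv:cs/0603082, 2006.

\bibitem{EGGSV07}
W.~Eberly, M.~Giesbrecht, P.~Giorgi, A.~Storjohann, and G.~Villard.
Faster inversion and other black box matrix computations using efficient block projections. In \emph{ISSAC}, 2007. arXiv:cs/0701188.

\bibitem{GG}
J.~von~zur Gathen and J.~Gerhard.
\emph{Modern Computer Algebra}. Cambridge University Press, third edition, 2013.

\bibitem{GJV}
P.~Giorgi, C.-P. Jeannerod, and G.~Villard.
On the complexity of polynomial matrix computations. In \emph{ISSAC}, 2003.

\bibitem{IMH}
O.~H. Ibarra, S.~Moran, and R.~Hui.
A generalization of the fast LUP matrix decomposition algorithm and applications. \emph{Journal of Algorithms}, 3(1):45--56, 1982.

\bibitem{KS}
E.~Kaltofen and B.~D. Saunders.
On Wiedemann's method of solving sparse linear systems. In \emph{AAECC}, 1991.

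\bibitem{KG}
W.~Keller-Gehrig.
Fast algorithms for the characteristic polynomial. \emph{Theoretical Computer Science}, 36:309--317, 1985.

\bibitem{KN}
S.~Khichane and V.~Neiger.
Matrices with displacement structure: a deterministic approach for linear systems and nullspace bases. arXiv:2603.02425, 2026.

\bibitem{LNVZ}
G.~Labahn, V.~Neiger, T.~X. Vu, and W.~Zhou.
Rank-sensitive computation of the rank profile of a polynomial matrix. In \emph{ISSAC}, 2022. arXiv:2202.09329.

\bibitem{OAI}
OpenAI.
An upper bound of 9/4 for the matrix multiplication exponent. Preprint, \url{https://github.com/openai/math}, 2026.

\bibitem{SS}
M.~Sipser and D.~A. Spielman.
Expander codes. \emph{IEEE Transactions on Information Theory}, 42(6):1710--1722, 1996.

\bibitem{WXZ}
J.~Wang, C.~Xu, and S.~Zhou.
Solving systems of linear equations through zero forcing set and application to lights out. arXiv:2208.09731v1, 2022.

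\bibitem{Wie}
D.~H. Wiedemann.
Solving sparse linear equations over finite fields. \emph{IEEE Transactions on Information Theory}, 32(1):54--62, 1986.

\bibitem{Yao}
A.~C.-C. Yao.
Coherent functions and program checkers. In \emph{STOC}, 1990.

\end{thebibliography}
\end{document}
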